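# Curvature limits the resolution of one-step manifold clean-up with grid-cell-like codes and noisy synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attractor network can store a nonlinear manifold by encoding the surrounding space with periodic receptive fields and learning the codewords that lie on the manifold. We determine how many neurons this takes as the kernel width $\varepsilon$ shrinks, in the model of Cotteret et al. (2025), with fixed block length and their synaptic noise. The task is one-step clean-up: every codeword within a sufficiently large, fixed number of kernel widths of the manifold must be moved accurately towards it. For every smooth closed $D$-dimensional hypersurface, the cost is $\varepsilon^{-D}$ neurons up to logarithms. The lower bound covers all frequencies and all weights, and Hebbian learning with random frequencies attains it. A companion bound on the depth of the energy valley makes no reference to dynamics. Flat faces remove the obstruction. Unions of faces of a cube realise the topology of every compact smooth manifold, and they cost only $\Theta(\log(1/\varepsilon))$ neurons, outside an $O(\varepsilon)$ margin at the edges. With polylogarithmically many neurons, the Hebbian rule gives drift-free memory on the same set.

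## I. Introduction

Recurrent networks hold information by pulling their activity towards stored states (Hopfield, 1982). For a continuous variable these states form a manifold. The network must then preserve points on the manifold and correct points beside it.

Periodic codes are attractive for this purpose because they distinguish exponentially many positions (Fiete et al., 2008; Sreenivasan & Fiete, 2011). Suitably structured networks can also stabilise exponentially many discrete states (Chaudhuri & Fiete, 2019; Chandra et al., 2025). Cotteret et al. (2025) combined random periodic codes with Hebbian learning and obtained stable, finely resolved line attractors. They also simulated a sphere, a torus and a Möbius strip, by encoding an ambient space and storing the states on the embedded surface. They did not determine the attainable resolution.

At kernel width $\varepsilon$, a $D$-dimensional manifold has about $\varepsilon^{-D}$ distinguishable states. That many unrelated patterns would require order $\varepsilon^{-D}$ neurons (Gardner, 1988). A sphere, however, is specified by four numbers. Counting therefore leaves room for an exponential improvement through well-chosen frequencies and weights.

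We show that curvature rules out this improvement for one-step clean-up with noisy synapses: up to logarithms, a sphere is as expensive as unrelated patterns. We then obtain the improvement, away from the edges, by replacing the smooth embedding with a flat-faced one.

## II. Results

### Periodic codes and clean-up

A *periodic code* $x:\mathbb R^n\to\{0,1\}^N$ has $M$ blocks of $L\ge2$ neurons, so $N=ML$. Exactly one neuron in each block is active. In block $m$ its identity is an arbitrary function of $q$ quantised phases,

$$c_{ml}(y)=\lfloor k_{ml}\cdot y+\theta_{ml}\rfloor \bmod L,\qquad l=1,\dots,q. \tag{1}$$

Frequencies and offsets may be random, repeated or designed for the manifold. The code of Cotteret et al. has $q=n$, with one phase per axis.

Fix a compact manifold $S\subset\mathbb R^n$ of dimension $1\le D<n$, and a ball $\Omega$ containing its unit neighbourhood. A code has *width* $\varepsilon$, with constants $B$ and $\rho>0$, if

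- $M^{-1}\sum_{m,l}|k_{ml}|\le B/\varepsilon$, and
- codewords of points in $\Omega$ at distance at least $\varepsilon$ differ in at least $\rho M$ blocks.

Our clean-up constructions have $B=2n^2L$ and $\rho=1/(4n)$.

We use the dynamics and nonidealities of Cotteret et al. Let $W\neq0$ be any real matrix, with root-mean-square entry $w=\|W\|_F/N$. The update is

$$z_{t+1}=\operatorname{bWTA}\big[(W+w\chi)\,\tilde z_t\big]. \tag{2}$$

Here bWTA activates the neuron with the largest input in each block. The matrix $\chi$ has independent standard Gaussian entries and is drawn once. The state $\tilde z_t$ is obtained from $z_t$ by independently replacing each entry, with probability $b$, by a fair bit.

**Definition.** Fix a capture range $\kappa>0$, a tolerance $\eta>0$ and a contraction factor $\lambda\in[0,1)$. The network *cleans up over* $S'\subset S$ if the following holds for every $p\in S'$, every normal vector $v$ at $p$ with $|v|\le\kappa\varepsilon$, every block and every $b\in[0,0.1]$. With probability at least $3/4$ over both noises, one update from $x(p+v)$ selects a neuron that is active somewhere within distance $\eta\varepsilon$ of $p+\lambda v$.

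The case $\lambda=0$ is projection onto $S$, and $\lambda>0$ is gradual relaxation. All statements concern sufficiently small $\varepsilon$, with $S,L,q,B,\rho,\kappa,\eta,\lambda$ fixed. The positive constants $c,C$ may depend on these fixed data, but not on $\varepsilon$, $N$, the frequencies or the weights.

### The cost of curvature

An open patch $S'$ in the interior of a smooth manifold has *decay exponent* $r>0$ if it carries a compactly supported probability measure $\mu$ with

$$\Big|\int e^{2\pi i\xi\cdot p}\,d\mu(p)\Big|\le C|\xi|^{-r/2}\qquad(\xi\ne0). \tag{3}$$

We use two classical facts (Stein, 1993, Ch. VIII, §3). A hypersurface patch with nonzero Gaussian curvature has exponent $r=D$. Every patch of a connected real-analytic manifold that lies in no affine hyperplane has some exponent $r>0$.

**Theorem 1.** *Let $S'$ have decay exponent $r$. There are $\kappa_0,\eta_0>0$, depending only on $L,r,B,\rho,\lambda$, with the following property. If a network with a periodic code of width $\varepsilon$ cleans up over $S'$, with $\kappa\ge\kappa_0$ and $\eta\le\eta_0$, then*

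$$N\ge c\,\varepsilon^{-r}/\log^C(1/\varepsilon). \tag{4}$$

*For $r\le2$ one may take $\kappa_0=1/(1-\lambda)$.*

The reason is that a neuron must treat the same phase differently on and off the manifold, and its periodic inputs barely reveal which case applies. Slow waves hardly change over a distance $\varepsilon$. Fast waves average out along a curved surface.

The bound is attained by the Hebbian covariance rule,

$$W=\int_S\bar x(s)\bar x(s)^{\mathsf T}\,ds,\qquad \bar x=x-1/L, \tag{5}$$

where $ds$ is surface measure and within-block weights are set to zero. We use a quantised form of random Fourier features (Rahimi & Recht, 2007).

**Theorem 2.** *Let $S$ be smooth and fix any $\kappa,\eta>0$. Draw $M=\lceil C\varepsilon^{-D}\log(1/\varepsilon)\rceil$ independent blocks, with $C$ sufficiently large. Each has active index $\lfloor k\cdot y+\theta\rfloor\bmod L$, where $k\sim\mathcal N(0,L^2\varepsilon^{-2}I)$ and $\theta$ is uniform on $[0,L)$. With probability tending to one, the code has width $\varepsilon$, and the weights (5) clean up with $\lambda=0$ over all points at distance at least $\sqrt\varepsilon$ from any boundary of $S$.*

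A closed smooth hypersurface has nonzero Gaussian curvature at a point farthest from the origin. Hence **its optimal clean-up cost is $\varepsilon^{-D}$, up to logarithms**. The best resolution $1/\varepsilon$ is $N^{1+o(1)}$ for a circle in the plane, and $N^{1/2+o(1)}$ for a sphere or torus in $\mathbb R^3$.

Theorem 1 also gives a polynomial lower bound for every connected real-analytic manifold that is not a piece of a $D$-plane, in any ambient dimension. To see this, restrict the code to the affine hull of the manifold.

### Depth of the energy valley

Curvature also limits the energy $E(y)=-x(y)^{\mathsf T}Wx(y)$, without reference to the speed of relaxation. Let $\mu$ satisfy (3) and be supported sufficiently near an interior point with unit normal $\nu$. The mean depth of the valley around $S$ is

$$\Gamma=\int\Big[\tfrac12E(p+\varepsilon\nu)+\tfrac12E(p-\varepsilon\nu)-E(p)\Big]d\mu(p).$$

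**Theorem 3.** *Put $\gamma=\min(r/2,2)$.*

*(a) Every periodic code and every $W$ satisfy $\Gamma\le CN^2w\,\varepsilon^{\gamma}\log^{2q}(1/\varepsilon)$.*

*(b) Suppose $r=D\le4$ and $M\ge2$. The code of Cotteret et al., with Gaussian frequencies of standard deviation a large constant times $1/\varepsilon$ and weights (5), has realisations with $\Gamma\ge cN^2w\,\varepsilon^\gamma>0$.*

Thus, for circles, spheres and tori, no periodic code and no weights deepen the valley beyond the original code by more than logarithmic factors, relative to the synaptic noise.

### Escaping the cost with flat faces

Now let $S$ be a nonempty union of $D$-dimensional faces of $[0,1]^n$. Each face has $D$ free coordinates and fixes the others at 0 or 1.

By a standard construction, every compact smooth manifold is bi-Lipschitz equivalent to such a set. Triangulate it with $n$ vertices, realise the triangulation in the standard simplex, and apply $y\mapsto y/\max_l y_l$.

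Draw $H$ independent scalar maps $c_j(t)=\lfloor\omega_jt+\theta_j\rfloor\bmod L$, with $\omega_j\sim\mathcal N(0,nL^2/\varepsilon^2)$ and uniform offsets. For each tuple $\mathbf j\in\{1,\dots,H\}^n$, form a block with active index

$$c_{\mathbf j}(y)=c_{j_1}(y_1)+\dots+c_{j_n}(y_n)\bmod L. \tag{6}$$

This is the block binding operation of Frady et al. (2023), which Cotteret et al. also use. Our change is to share the scalar maps between blocks.

**Theorem 4.** *Fix $\kappa,\eta>0$ and a sufficiently large $C_0$. Let $S^\circ$ consist of the points of $S$ whose free coordinates lie in $[C_0\varepsilon,1-C_0\varepsilon]$.*

*(a) The least number of neurons for clean-up over $S^\circ$, with $\lambda=0$, width $\varepsilon$, $B=2n^2L$ and $\rho=1/(4n)$, is $\Theta(\log(1/\varepsilon))$.*

*(b) Take $H=\lceil C_0\log(1/\varepsilon)\rceil$, the code (6) with $N=LH^n$, and the Hebbian weights (5). With probability tending to one, the code has width $\varepsilon$ and the following hold.*

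- *Start from $x(p+v)$, where $p\in S^\circ$ and $v$ is normal with $|v|\le\kappa\varepsilon$. For any $b\le0.1$, the state equals $x(p)$ after each of the first $\exp(cH^{n-D})$ updates, except with probability $\exp(-cH^{n-D})$.*
- *Points $y\in[0,1]^n$ at distance at least $C_0\sqrt n\,\varepsilon$ from $S$ satisfy $|E(y)|\le -E(p)/10$ for all $p\in S^\circ$.*

On the surface of a cube, away from its edges, the Hebbian network therefore reaches resolution and drift-free lifetime $\exp(cN^{1/3})$. On a round sphere, no weights achieve clean-up beyond resolution $N^{1/2+o(1)}$.

## III. Discussion

### Geometry and memory capacity

The resolution of a periodic manifold memory depends strongly on the embedding. Random frequencies with Hebbian learning are nearly optimal for clean-up on smooth closed hypersurfaces. A flat-faced embedding of the same variable is exponentially cheaper.

The closest capacity theory is that of Battista and Monasson (2020). Their replica calculation for place-field maps predicts only a logarithmic penalty for resolution. It requires prescribed patterns to be stable, whereas clean-up also requires displaced codewords to return. Clarkson et al. (2023) bound the capacity of vector-symbolic memories built from random symbols. Balasubramanian and Shi (2026) study curvature for memories whose dynamics already lie on a manifold. Theorem 1 instead concerns a single fixed manifold, and allows both the periodic code and the weights to be optimised for it.

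Several ingredients are classical. The correlation argument follows the discriminator method of Hajnal et al. (1993) and the spectral bounds of Bruck (1990). The contrast between the Fourier transforms of curved and polyhedral boundaries is well known, and Iosevich et al. (2025) apply it to trigonometric approximation. Stabilisation by repetition, used in Theorem 4(a), appears in Fiete et al. (2014). The new step in the lower bound converts the switching of a block along a normal line into a finite difference whose terms all have the same sign.

### Scope

The results are asymptotic, and the constants are not optimised. Theorem 1 does not cover growing block length, neurons with tuning outside (1), or clean-up that passes through states unrelated to the code. Theorem 4 does not address path integration, behaviour at the edges, or spurious states that are not codewords. In higher codimension, the exponents in Theorems 1 and 2 need not agree.

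## IV. Methods

### Periodic fields on a curved patch

Multiplying $\mu$ by a smooth bump and renormalising preserves (3), because it convolves the Fourier transform with a rapidly decreasing function. We may therefore take the support as small as needed, and of diameter at most one.

Put $\beta=\min(r,1)/2$. For all $k\neq0$, $\theta$ and $t>0$,

$$\mu\{p:\operatorname{dist}(k\cdot p+\theta,\mathbb Z)\le t\}\le10t+C(t/|k|)^\beta. \tag{7}$$

This is trivial for $t>1/2$. Otherwise put $h_0=\lfloor1/(2t)\rfloor$. The indicator of $\operatorname{dist}(u,\mathbb Z)\le t$ is at most $10t$ times the Fejér kernel $\sum_{|h|<h_0}(1-|h|/h_0)e^{2\pi ihu}$. Integrating, and bounding each nonconstant term by $C|hk|^{-\beta}$, gives (7).

A *stripe* is the indicator of a set $\{y:k\cdot y\in I+\mathbb Z\}$, where $I$ is an interval. Each coordinate of a periodic code is a sum of at most $L^q$ products of $q$ stripes.

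**Lemma 1.** *Fix finitely many reals $t_i,\alpha_i$ with $\sum_i\alpha_it_i^d=0$ for $0\le d<J$. For every unit vector $\nu$ and every product $F$ of at most $Q$ stripes,*

$$\Big|\sum_i\alpha_i\int F(p+t_i\varepsilon\nu)\,d\mu(p)\Big|\le C\varepsilon^{\min(J,r/2)}\log^Q(1/\varepsilon).$$

*The constant is independent of the stripes.*

*Proof.* Put $g=\min(J,r/2)$. For a plane wave $e^{2\pi i\xi\cdot y}$ in place of $F$, Taylor's theorem and (3) bound the left side by

$$C\min\{1,(\varepsilon|\xi|)^J\}\min\{1,|\xi|^{-r/2}\}\le C\varepsilon^g.$$

It remains to approximate $F$ by plane waves. All evaluation points lie in one ball of diameter three. Within that ball, a stripe with $|k|<1/4$ is a slab or the complement of one, so it agrees with a stripe having $|k|=1/4$. We may thus assume $|k|\ge1/4$.

Average the periodic profile of each stripe over shifts in $[-t,t]$, where $t=\varepsilon^{r/\beta}$. The result lies in $[0,1]$. Its nonconstant Fourier coefficients are $O(\min\{|h|^{-1},h^{-2}t^{-1}\})$, so the coefficients have absolute sum $O(\log(1/\varepsilon))$. By (7), it differs from the stripe on a set of measure $O(\varepsilon^r)$ under each translate of $\mu$.

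The product of the smoothed stripes therefore has coefficient sum $O(\log^Q(1/\varepsilon))$, and it approximates each integral within $O(\varepsilon^r)$. ∎

### Proof of Theorem 1

Put $J=\lceil r/2\rceil$. Let $T=1$ if $J=1$, and $T=\lceil2JL^2/\rho\rceil$ otherwise. It suffices to treat

$$\kappa=\kappa_0=\frac T{1-\lambda},\qquad \eta=\eta_0=\frac{\rho}{160(T+1)B}.$$

Choose a unit normal $\nu$ at a point of $\operatorname{supp}\mu$. Localise $\mu$ so that the tangential component of $\nu$ has length at most $\eta/(2\kappa)$ on its support.

On $S$, the derivative of the nearest-point map is the tangent projection. Hence, for $p\in\operatorname{supp}\mu$ and $y=p+t\varepsilon\nu$ with $0\le t\le\kappa$, the point $p'\in S$ nearest to $y$ lies in $S'$ and satisfies

$$|p'-p|\le\eta\varepsilon,\qquad |y-p'|\le\kappa\varepsilon. \tag{8}$$

**Finding two alternating neurons.** Draw a uniform block $m$ and a point $p\sim\mu$. List the active neurons of this block at $p-j\varepsilon\nu$, for $j=0,\dots,T$.

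By the width condition, the list has at least $\rho T$ changes on average. With probability at least $\rho/2$, it therefore has at least $\rho T/2$ changes. Some unordered pair of neurons then accounts for at least $J$ changes. So the list contains an alternating subsequence $a,a',a,\dots$ of length $J+1$.

Call $(m,p)$ *good* if, in addition, every $c_{ml}$ is constant on each closed ball of radius $2\eta\varepsilon$ about a listed point. By (7), this extra condition fails with probability at most

$$(T+1)\big(20\eta B+O(\varepsilon^\beta)\big)\le\rho/4.$$

Good pairs thus have probability at least $\rho/4$. It follows that at least $\rho M/8$ blocks have a good set of measure at least $\rho/8$. One of these blocks has total squared incoming weight at most $8N^2w^2/(\rho M)$. Fix that block. By Cauchy–Schwarz, any two of its rows satisfy

$$\|W_a-W_{a'}\|_1\le CNw. \tag{9}$$

There are at most $L^{q(T+1)}$ possible lists of phase values. One list $(d_{jl})$ therefore occurs on a good set of measure at least $c$. Let $U\subset\mathbb R^n$ be the set of $y$ such that, for all $j$ and $l$, we have $c_{ml}=d_{jl}$ throughout the ball of radius $2\eta\varepsilon$ about $y-j\varepsilon\nu$.

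Each of these conditions defines a stripe. So $1_U$ is a product of $q(T+1)$ stripes, and $\mu(U)\ge c$. Let $j_0<\dots<j_J$ index the alternating subsequence $a,a',a,\dots$ of this list.

**Clean-up forces alternating signs.** Define

$$G(y)=1_U(y)\,(W_a-W_{a'})\cdot x(y),\qquad t_i=j_i/(1-\lambda).$$

Suppose $y=p+t_i\varepsilon\nu\in U$, with $p\in\operatorname{supp}\mu$. The clean-up target for $y$ is

$$p'+\lambda(y-p')=y-j_i\varepsilon\nu+(1-\lambda)(p'-p).$$

By (8), its tolerance ball lies inside the ball of radius $2\eta\varepsilon$ about $y-j_i\varepsilon\nu$. With probability at least $3/4$, the winner must therefore be $a$ for even $i$ and $a'$ for odd $i$.

At $b=0$, the difference between these two neurons' inputs is Gaussian, with mean $G(y)$ and variance $2Mw^2$. The upper quartile of a standard Gaussian exceeds $0.67$. Consequently

$$(-1)^iG(p+t_i\varepsilon\nu)\ge0.9\,w\sqrt M\;1_U(p+t_i\varepsilon\nu). \tag{10}$$

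**Comparing the two estimates.** Take the divided-difference coefficients $\alpha_i=\prod_{h\ne i}(t_h-t_i)^{-1}$. They have signs $(-1)^i$ and annihilate polynomials of degree below $J$.

Lemma 1, applied to a first difference of $1_U$, gives $\int1_U(p+t_0\varepsilon\nu)\,d\mu\ge c-o(1)$. Now use (10) for a lower bound, and Lemma 1 with (9) for an upper bound:

$$cw\sqrt M\le\sum_i\alpha_i\int G(p+t_i\varepsilon\nu)\,d\mu\le CNw\,\varepsilon^{r/2}\log^{q(T+2)}(1/\varepsilon).$$

Since $N=LM$ and $w>0$, this proves (4). ∎

### Proof of Theorem 3(a)

Each product $x_ix_j$ is a sum of at most $L^{2q}$ products of $2q$ stripes. Apply Lemma 1 with $J=2$ to each of them, and use $\sum_{ij}|W_{ij}|\le N^2w$. ∎

### Synaptic and neural noise

The clean-up constructions, proved in the Supplementary Material, share one estimate.

**Lemma 2.** *Suppose every row of $W$ sums to zero and has squared norm at most $C\Lambda$. Suppose also that $(W_a-W_{a'})\cdot x\ge c\Lambda$. For $b\le0.1$, the noisy input to $a$ from state $x$ exceeds that to $a'$, except with probability $2e^{-c'\Lambda}$.*

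*Proof.* We have $\mathbb E\tilde x=(1-b)x+(b/2)\mathbf 1$, so $(W_a-W_{a'})\cdot\tilde x$ has mean at least $0.9c\Lambda$. By Hoeffding's inequality it exceeds $c\Lambda/2$, except with probability $e^{-c'\Lambda}$. Given $\tilde x$, the synaptic perturbation is a centred Gaussian of variance at most $2Nw^2\le2C\Lambda$. Its tail gives the other term. ∎

## Supplementary Material

### S1. Kernels and uniformity

Let $c(y)$ be one random block from Theorem 2. Put $\zeta=e^{2\pi i/L}$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For $1\le u<L$, expanding the $L$-periodic function $\phi\mapsto\zeta^{u\lfloor\phi\rfloor}$ in a Fourier series gives

$$\psi_u(\Delta):=\mathbb E\,\zeta^{u(c(y+\Delta)-c(y))}=\sum_{j\equiv u\ (\mathrm{mod}\ L)}\operatorname{sinc}^2(j/L)\,e^{-2\pi^2j^2|\Delta|^2/\varepsilon^2}.$$

Averaging over $u$ recovers the centred kernel of Cotteret et al.,

$$\bar K(\Delta):=\mathbb P[c(y+\Delta)=c(y)]-\frac1L=\frac2L\sum_{j\ge1}\operatorname{sinc}^2(j/L)\,e^{-2\pi^2j^2|\Delta|^2/\varepsilon^2}. \tag{S1}$$

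Both functions lie between $ce^{-C|\Delta|^2/\varepsilon^2}$ and $e^{-2\pi^2|\Delta|^2/\varepsilon^2}$. They are $O(1/\varepsilon)$-Lipschitz, because a block changes on a set of diameter $\delta$ with probability $O(\delta/\varepsilon)$.

To make estimates uniform, cover $\Omega$ by cubes of side $\delta=\varepsilon^{(n+2)(D+2)}$, and call their centres the *net*. Suppose at most $\varepsilon^{-D-1}$ independent blocks are drawn. The probability that more than $n$ of them vary within some cube is

$$O\big(\delta^{-n}(\delta\varepsilon^{-D-2})^{n+1}\big)=o(1).$$

Outside this event, every codeword differs from that of a nearby net point in at most $n$ blocks. The net has polynomial size in $1/\varepsilon$. The same argument applies to scalar maps on a bounded interval.

### S2. Proof of Theorem 2

Put $\Lambda=M\varepsilon^D$. With probability tending to one, the mean frequency satisfies the width condition and every $|k|\le\varepsilon^{-1}\log(1/\varepsilon)$. Points at distance at least $\varepsilon/2$ agree in a given block with probability below $0.51$. Hoeffding's inequality and the net then give the separation condition.

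**Mean input.** Condition on one block, with frequency $k$. For $y=p+v$ and a neuron $a$ of this block, set

$$F_a(y)=\int_Sx_a(s)\bar K(s-y)\,ds.$$

We claim that if $a'$ is silent throughout the tolerance ball at $p$, then

$$\max_aF_a(y)-F_{a'}(y)\ge g\varepsilon^D \tag{S2}$$

for a constant $g>0$.

Put $R=\varepsilon\log(1/\varepsilon)$. Parametrise $S$ near $p$ over its tangent space as $s(u)=p+u+O(|u|^2)$. Points outside the patch $|u|\le R$ contribute $o(\varepsilon^D)$. Let $k_\parallel$ be the tangential part of $k$.

Suppose first that $|k_\parallel|R\le|k|\eta\varepsilon/2$. Every phase on the patch then occurs in the tolerance ball, so $F_{a'}=o(\varepsilon^D)$. Since $\sum_aF_a\ge c\varepsilon^D$, (S2) follows.

Otherwise $|k|/|k_\parallel|=O(\log(1/\varepsilon))$, and we replace $s(u)$ by $p+u$. This changes $x_a$ only on $O(1+|k|R)$ slabs, each of width $O(R^2|k|/|k_\parallel|)$. The kernel changes by $O(R^2/\varepsilon)$ and the area element by $O(R)$. The total error is $O(\varepsilon^{D+1}\log^C(1/\varepsilon))$. By (S1) and the orthogonality of $u$ and $v$,

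$$F_a(y)=\sum_{j\ge1}m_j\,\mathbb P[x_a(p+V_j)=1]+o(\varepsilon^D).$$

Here $V_j$ is a centred isotropic tangent Gaussian of standard deviation $\varepsilon/(2\pi j)$, and

$$m_j=\frac2L\operatorname{sinc}^2(j/L)\,e^{-2\pi^2j^2|v|^2/\varepsilon^2}\Big(\frac{\varepsilon}{\sqrt{2\pi}\,j}\Big)^D.$$

The phase of $p+V_j$, modulo $L$, is a wrapped Gaussian. Its density is symmetric and decreases with circular distance from the phase of $p$. For every $j$, the neuron $a$ active at $p$ therefore has the largest probability, which is at least $1/L$.

Choose a fixed $j\equiv1\pmod L$ with $\mathbb P[|V_j|>\eta\varepsilon]\le1/(2L)$. This term contributes at least $m_j/(2L)\ge c\varepsilon^D$ to $F_a-F_{a'}$, and all other terms are nonnegative. This proves (S2).

**Fluctuations.** For each other block $m'$, let $Z_{m'}=\sum_{i\in m'}W_{ai}^2$. These variables are conditionally independent and bounded, with

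$$\mathbb EZ_{m'}=\iint\bar x_a(s)\bar x_a(s')\bar K(s-s')\,ds\,ds'\le C\varepsilon^D.$$

The contribution of block $m'$ to $W_a\cdot x(y)$ is one of these weights, so its second moment is also at most $C\varepsilon^D$. Its mean is $F_a(y)-L^{-1}\sum_{a''}F_{a''}(y)$.

By Bernstein's inequality, except with probability $3e^{-c\Lambda}$, the row has squared norm at most $C\Lambda$ and its input is within $g\Lambda/10$ of the mean. Take $\Lambda$ to be a large multiple of $\log(1/\varepsilon)$, and apply a union bound over neurons and net points. Passing from the net to arbitrary $y$ changes inputs and their means by $O(1)$.

Every inadmissible neuron now trails another neuron by at least $g\Lambda/2$. Lemma 2 completes the proof. ∎

### S3. Proof of Theorem 3(b)

In the code of Cotteret et al., each block adds $n$ independent scalar indices modulo $L$, each relabelled by an independent uniform permutation. If a scalar index changes, its relabelled difference is uniform on the nonzero residues. Taking characters modulo $L$ gives the centred kernel

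$$\bar K_n(\Delta)=\Big(\frac L{L-1}\Big)^{n-1}\prod_l\bar K(\Delta_l).$$

Use frequency standard deviation $AL/\varepsilon$, so that (S1) holds with $\varepsilon/A$ in place of $\varepsilon$. Independence of the blocks gives

$$\mathbb EE(y)=-M(M-1)\int_S\bar K_n(s-y)^2\,ds,$$

$$\mathbb E\|W\|_F^2=M(M-1)\iint\bar K_n(s-s')^2\,ds\,ds'.$$

For $y\in\operatorname{supp}\mu$, the first integral is at least $c(\varepsilon/A)^D$. The points $y\pm\varepsilon\nu$ are at distance at least $\varepsilon/2$ from $S$, and there it is at most $Ce^{-\pi^2A^2/2}(\varepsilon/A)^D$.

For a large fixed $A$, we obtain $\mathbb E\Gamma\ge cN^2\varepsilon^D$ and $\mathbb Ew\le C\varepsilon^{D/2}$. Thus $\Gamma-c'N^2w\varepsilon^{D/2}$ has positive expectation for small $c'$, and is positive for some realisation. ∎

### S4. Proof of Theorem 4

Here $\psi_u$ denotes the scalar kernel of S1, with $\varepsilon/\sqrt n$ in place of $\varepsilon$. Define

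$$\hat\psi_u(t,s)=\frac1H\sum_j\zeta^{u(c_j(t)-c_j(s))}.$$

Fix a small constant $\tau>0$, and then take $C_0$ large. By Hoeffding's inequality and the net, with probability tending to one, $|\hat\psi_u(t,s)-\psi_u(t-s)|\le\tau$ for all $u$ and all relevant $s,t$. Two consequences follow.

- If $|t-s|\le\kappa\varepsilon$, then $\hat\psi_u$ is within $\tau$ of a real number at least $g$, where $g>0$ is independent of $\tau$ and $C_0$.
- If $|t-s|\ge C_0\varepsilon$, then $|\hat\psi_u|\le2\tau$.

For both codes below, the frequency condition follows from the law of large numbers.

**Part (b).** The fraction of blocks (6) that agree at $y$ and $y'$ is

$$\frac1L+\frac1L\sum_{u=1}^{L-1}\prod_l\hat\psi_u(y_l,y'_l).$$

If $|y-y'|\ge\varepsilon$, one factor in each product has modulus at most $e^{-2\pi^2}+\tau$. This proves separation.

Next consider $I=\int_0^1\zeta^{uc_j(t)-u'c_{j'}(t)}dt$, where $1\le u,u'<L$. It equals one when $(j,u)=(j',u')$. If $j\neq j'$, then $\mathbb E|I|^2=\iint\psi_u(t-s)\psi_{u'}(t-s)\,dt\,ds$. If $j=j'$ and $u\ne u'$, the integrand is $\psi_{u-u'}(t-s)$, with the index taken modulo $L$. Both integrals are $O(\varepsilon)$. By Markov's inequality, all these $O(H^2)$ values of $|I|$ are at most $\varepsilon^{1/3}$, with probability tending to one.

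Substitute $\bar x_{\mathbf j,a}(y)=L^{-1}\sum_{u=1}^{L-1}\zeta^{u(c_{\mathbf j}(y)-a)}$ into (5), using the conjugate expansion for the presynaptic neuron. On each face, the integral factorises over the free coordinates. Up to $O(\varepsilon^{1/3})$ per weight, the only remaining terms have $u=u'$ and equal scalar indices in every free coordinate.

Put $\Lambda=H^{n-D}$. Let $s_l^f$ be the fixed coordinates of face $f$, and let $\pi_fy$ be $y$ with those coordinates replaced by $s_l^f$. Summing over presynaptic blocks gives

$$(Wx(y))_{\mathbf j,a}=\frac\Lambda{L^2}\sum_f\sum_{u=1}^{L-1}\zeta^{u(c_{\mathbf j}(\pi_fy)-a)}\prod_{l\text{ fixed in }f}\hat\psi_u(y_l,s_l^f)+O(1). \tag{S3}$$

The error includes the deleted within-block weights. Each row has $O(\Lambda)$ bounded main entries and $N\varepsilon^{2/3}=o(1)$, so its squared norm is $O(\Lambda)$.

Let $y=p+v$, with $p\in S^\circ$ on face $f$. Every other face either fixes a coordinate that is free in $f$, or fixes some coordinate at the opposite value. It therefore contributes $O(\tau\Lambda)$ to (S3).

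For $f$ itself, $\pi_fy=p$, and the products are within $O(\tau)$ of real numbers $\Psi_u\ge g^n$. The neuron $c_{\mathbf j}(p)$ thus leads the neuron at offset $d\not\equiv0$ by at least

$$\frac\Lambda{L^2}\sum_{u=1}^{L-1}\Psi_u\Big(1-\cos\frac{2\pi ud}L\Big)-O(\tau\Lambda+1)\ge\frac{g^n\Lambda}{2L}.$$

By Lemma 2, an update from either $x(p+v)$ or $x(p)$ fails to produce $x(p)$ with probability at most $2Ne^{-c'\Lambda}$. A first failure at any time must be an event of this kind. A union bound over time, which needs no independence between steps, gives the lifetime claim because $N$ is polynomial in $\Lambda$.

Finally, (S3) gives $E(p)=-M\Lambda\big((L-1)/L^2+O(\tau)+o(1)\big)$. A point of the cube at distance at least $C_0\sqrt n\,\varepsilon$ from $S$ is at least $C_0\varepsilon$ away in some fixed coordinate of every face. Its energy is therefore $O(\tau M\Lambda+M)$, which proves the energy claim.

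**Part (a).** The lower bound follows from separation, which requires $L^M\ge c\varepsilon^{-n}$ codewords.

For the upper bound, use $G$ copies of the block $c_j(y_l)$ for every $j$ and $l$, where $G$ is a large constant. Then $N=LnHG=O(\log(1/\varepsilon))$. Points at distance at least $\varepsilon$ differ in at least a quarter of the blocks of some axis, which gives separation.

Connect all copies of the same block, including each to itself, by the matrix $I-\mathbf 1\mathbf 1^{\mathsf T}/L$. For each axis $l$ and each $s\in\{0,1\}$, add $A/H$ times the outer product of that axis's centred codeword at $s$ with itself. Up to a term common to the block, neuron $a$ receives

$$G\Big(1[a=c_j(y_l)]+A\sum_{s\in\{0,1\}}1[a=c_j(s)]\,\hat K(y_l,s)\Big),\qquad \hat K=\frac1L\sum_{u=1}^{L-1}\hat\psi_u.$$

Choose $A=12/g$ and $\tau\le1/(8A)$. Then $A\hat K\ge3$ when $|y_l-s|\le\kappa\varepsilon$, and $|A\hat K|\le1/4$ when $|y_l-s|\ge C_0\varepsilon$. Fixed coordinates are therefore restored and free coordinates retained, with input gap at least $G/2$.

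The rows sum to zero and have squared norm $O(G)$. Lemma 2 gives clean-up once $G$ is sufficiently large. ∎
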